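# A Short Proof of Truthful Welfare Approximation for Multi-outlet Resource Scheduling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the sale of time slots at several outlets to agents who each want a contiguous run of slots at one outlet. For monotone valuations, listed explicitly, Anandanarayanan, Nath, and Misra gave a polynomial-time randomized mechanism that is truthful in expectation, is individually rational, and approximates social welfare within $O(\sqrt{|S|})$, where $S$ is the set of slots. We prove a stronger guarantee under the same assumptions, using only bipartite matching, VCG payments, and the pigeonhole principle. Our mechanism is *deterministic*, and its factor is $1+\lfloor\log_2|S|\rfloor$. A separate short argument gives factor $2$ for any number of outlets with truthfulness in expectation, which also covers their single-outlet theorem.

## KEYWORDS

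Resource Scheduling, Mechanism Design, Social Welfare, Bipartite Matching

## 1 INTRODUCTION

An operator of electric vehicle chargers has to decide who charges where, when, and at what price. Each driver needs an uninterrupted session at one outlet, and only the driver knows what each session is worth. The operator wants high *social welfare*, along with prices that make *truthful* reporting optimal and participation harmless. The VCG mechanism [9, 14, 22] achieves all this, but it needs an optimal schedule, which is NP-hard to find [2].

The main result of Anandanarayanan, Nath, and Misra [2, Theorem 2] is that, for monotone valuations, a randomized mechanism meets these goals in polynomial time while losing a factor of $2\sqrt{|S|}$ in welfare. Their proof runs VCG on a linear relaxation and bounds a greedy algorithm against that relaxation. It then turns the greedy algorithm into a separation oracle for an exponentially large dual program, extracts a lottery by the ellipsoid method, and rescales the payments.

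In this paper we show that the guarantee needs no relaxation and no lottery. We fix logarithmically many ways of cutting the outlets into blocks, and run VCG over matchings of agents to blocks.

### 1.1 Related Work

Three lines of work bear on our proofs.

The first converts linear programs into mechanisms. Lavi and Swamy [16], building on Carr and Vempala [6], developed the framework used in [2]. Kraft et al. [15] and Elbassioni et al. [12] replace its ellipsoid step with other iterative methods, at a small loss in the factor. Christodoulou et al. [8] give truthful-in-expectation mechanisms for bidders who want geometric regions.

The second rounds fractional schedules. Bar-Noy et al. [5] color intervals in order of starting time, and [2] uses this coloring inside its oracle for one outlet. Several outlets can be laid end to end on one time line, a standard device (see [4]). A constant factor for many outlets is therefore already implicit in [5, 16]. This is the shortest earlier route we know, and it still needs the whole decomposition machinery. Section 4.2 shortens it by combining the ordering of [5] with the *iterated packing* of Parekh [19] and Parekh and Pritchard [20], which builds a decomposition one coordinate at a time.

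The third runs VCG over a restricted range, as in Nisan and Ronen [18]. Dobzinski et al. [10] use a range built from matchings for subadditive bidders. Our range comes from a familiar partition of intervals into logarithmically many families of disjoint cliques. Such partitions appear in geometric packing [1], in auctions for bidders who each want one rectangle [3], and, closest to our setting, in profit maximization for buyers with values for many intervals [11]. Chawla et al. [7] also sell fixed blocks to interval buyers, using posted prices and known priors. None of these ingredients is ours. Our observation is that this partition turns the problem of [2] into bipartite matching over a range that does not depend on the reports.

### 1.2 Our Contributions

Throughout, each agent receives at most one run of slots at one outlet, and valuations are nonnegative and listed explicitly.

- For monotone valuations and any number of outlets, we give a deterministic, truthful, individually rational, polynomial-time mechanism with factor $1+\lfloor\log_2|S|\rfloor\le 2\sqrt{|S|}$ (Theorem 1). This is our simpler proof of the main guarantee of [2]. It consists of Lemma 1 and Section 4.1, and its only outside fact is that maximum-weight bipartite matching takes polynomial time.
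- Independently, we obtain factor $2$ for any number of outlets, with truthfulness in expectation (Theorem 2). This extends [2, Theorem 3]. Our contribution here is the direct proof, since the ratio can essentially be assembled from earlier work.

The theorem in [2] is worded for a particular mechanism, RAE, which we replace with a simpler one. For completeness, Lemma 4 and Appendix A also verify that wording. Neither of our theorems uses the appendix.

**Table 1: Guarantees for monotone valuations. All four mechanisms are ex-post individually rational.**

| Result | Outlets | Factor | Truthfulness | Computation |
|---|---|---|---|---|
| [2, Theorem 2] | any | $2\sqrt{\lvert S\rvert}$ | in expectation | LP, greedy oracle, ellipsoid |
| [2, Theorem 3] | one | $2$ | in expectation | LP, coloring oracle, ellipsoid |
| Theorem 1 | any | $1+\lfloor\log_2\lvert S\rvert\rfloor$ | deterministic | bipartite matching |
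| Theorem 2 | any | $2$ | in expectation | LP, one sweep |

## 2 PRELIMINARIES

We work in the model of [2].

### 2.1 Model

There is a set $N$ of agents, a set $M$ of outlets, and a set $S=\{1,\dots,s\}$ of slots. A *good* is a (slot, outlet) pair. A *bundle* is a nonempty set of goods with consecutive slots at one outlet. The set $B$ of bundles has size $|M|s(s+1)/2$.

Agent $i$ has a private type $\theta_i:B\to\mathbb R_{\ge0}$, and receiving nothing is worth $0$. The type is *monotone* if $\theta_i(b')\le\theta_i(b)$ whenever $b'\subseteq b$. A mechanism maps a profile $\hat\theta$ of reported types to an allocation and payments. A randomized mechanism outputs an explicit lottery over these. Utility is value minus payment. In statements about running time, reports are tables of rational numbers.

### 2.2 Design Desiderata

**Definition 1 (Approximation).** A mechanism is an *$\alpha$-approximation* if, under truthful reports, the expected total value of its allocation is always at least $1/\alpha$ times the maximum possible.

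**Definition 2 (IR).** A mechanism is *ex-post individually rational* if a truthful agent has nonnegative utility in every outcome, whatever the others report.

**Definition 3 (DSIC).** A mechanism is *dominant strategy incentive compatible* if reporting the true type maximizes each agent's utility, whatever the others report. For randomized mechanisms this refers to expected utility, as in [2].

## 3 PROBLEM SETUP

Let $X^{\rm fr}$ be the set of vectors $x\in\mathbb R_{\ge0}^{N\times B}$ satisfying

$$\sum_{b\in B}x(i,b)\le1\ \text{ for each agent } i,\qquad \sum_{i\in N}\sum_{b\ni g}x(i,b)\le1\ \text{ for each good } g. \tag{1}$$

Its $0/1$ points form the set $X$ of feasible allocations. Define values and welfare by

$$v_i(x,\theta_i)=\sum_{b\in B}\theta_i(b)\,x(i,b),\qquad W(x,\theta)=\sum_{i\in N}v_i(x,\theta_i).$$

Let $\mathrm{OPT}\le\mathrm{OPT}^{\rm fr}$ be the maxima of $W(\cdot,\theta)$ over $X$ and $X^{\rm fr}$.

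Fix a nonempty compact set $R\subseteq X^{\rm fr}$ that does not depend on the reports. *VCG over $R$* selects $x^*\in\arg\max_{x\in R}W(x,\hat\theta)$ and sets

$$p_i=h_i-\sum_{i'\ne i}v_{i'}(x^*,\hat\theta_{i'}),\qquad\text{where}\quad h_i=\max_{x\in R}\sum_{i'\ne i}v_{i'}(x,\hat\theta_{i'}). \tag{2}$$

We recall the classical argument for this rule.

**Lemma 1.** *Under VCG over $R$, the report $\hat\theta_i=\theta_i$ maximizes $v_i(x^*,\theta_i)-p_i$, whatever the others report. Moreover, $0\le p_i\le v_i(x^*,\hat\theta_i)$ for all reports.*

*Proof.* We have $v_i(x^*,\theta_i)-p_i=W(x^*,(\theta_i,\hat\theta_{-i}))-h_i$. Agent $i$ cannot affect $h_i$, and a truthful report makes $x^*$ maximize the first term over $R$. Next, $p_i\ge0$ because $x^*\in R$. Finally, values are nonnegative, so $h_i\le W(x^*,\hat\theta)$, which is the upper bound on $p_i$. ∎

## 4 MONOTONE VALUATIONS

### 4.1 Deterministic mechanism for multiple outlets

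**Theorem 1.** *For monotone valuations and any number of outlets, Algorithm 1 is a deterministic polynomial-time mechanism that is DSIC, IR, and an $L$-approximation, where $L=1+\lfloor\log_2 s\rfloor\le2\sqrt s$.*

For each $r\in\{0,\dots,L-1\}$, delete from every outlet the slots divisible by $2^{r+1}$. Call the remaining maximal runs *$r$-blocks*. For example, when $s=7$ each outlet has the following blocks.

| $r$ | $r$-blocks |
|---|---|
| 0 | $\{1\},\{3\},\{5\},\{7\}$ |
| 1 | $\{1,2,3\},\{5,6,7\}$ |
| 2 | $\{1,2,3,4,5,6,7\}$ |

For fixed $r$ the blocks are disjoint bundles, so every matching of agents to $r$-blocks is a feasible allocation. Let $R$ be the set of all these matchings, over all $r$. Matchings need not be perfect.

> **Algorithm 1: Block Matching**
>
> 1. For each $r$, find a maximum-weight matching between agents and $r$-blocks, where edge $(i,b)$ has weight $\hat\theta_i(b)$.
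> 2. Allocate according to the heaviest of these $L$ matchings.
> 3. Charge the payments (2). To find $h_i$, repeat the computation with agent $i$'s weights set to zero.

**Lemma 2.** *For monotone valuations, some allocation in $R$ has welfare at least $\mathrm{OPT}/L$.*

*Proof.* Define the *level* of a bundle to be the largest $r$ such that $2^r$ divides one of its slots. Levels lie in $\{0,\dots,L-1\}$. Hence, in an optimal allocation, the bundles of some level $r$ have total value at least $\mathrm{OPT}/L$. Keep only these bundles.

Each kept bundle avoids the multiples of $2^{r+1}$, so it lies inside an $r$-block. It also contains a multiple of $2^r$. An $r$-block contains at most one such multiple, because one of any two consecutive multiples of $2^r$ was deleted. The kept bundles are disjoint, so they lie in distinct $r$-blocks.

Enlarge each kept bundle to its block. The result belongs to $R$, and by monotonicity the enlargement loses no value. ∎

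*Proof of Theorem 1.* Algorithm 1 is VCG over $R$, and $R$ does not depend on the reports. Lemma 1 gives DSIC and IR, and Lemma 2 gives the factor $L$. The algorithm solves $(|N|+1)L$ bipartite matching problems on at most $|N|+|M|s$ vertices, each in polynomial time [21]. Finally, $L^2\le2^{L+1}\le4s$. ∎

This completes the proof of the main guarantee.

### 4.2 Randomized mechanism for multiple outlets

With randomization the factor drops to $2$. Call a pair $e=(i,b)\in N\times B$ a *request*. Two distinct requests *conflict* if they share an agent or a good. The next lemma applies the packing step of [19, 20] in the order used by [5].

**Lemma 3.** *Given a rational $x\in X^{\rm fr}$, one can compute in polynomial time a lottery over at most $|N||B|+1$ feasible allocations that grants each request $e$ with probability exactly $x(e)/2$.*

*Proof.* Process the requests in nondecreasing order of first slot. When $e$ is reached, call a point of $[0,2)$ *free* if it has not been given to an earlier request that conflicts with $e$. Give $e$ the leftmost free portion $T_e$ of total length $x(e)$, taken as a union of half-open intervals.

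There is always room. An earlier request that conflicts with $e=(i,b)$ either belongs to agent $i$ or contains the first good of $b$. By (1), each of these two groups has total $x$-mass at most $1-x(e)$. The free length is therefore at least $2-2(1-x(e))\ge x(e)$.

Draw $u$ uniformly from $[0,2)$ and grant the requests with $u\in T_e$. Conflicting requests have disjoint sets, so the allocation is feasible. Request $e$ is granted with probability $x(e)/2$.

Each step creates at most one new endpoint, namely the point where $T_e$ stops. The endpoints thus cut $[0,2)$ into at most $|N||B|+1$ cells, and the allocation is constant on each cell. All endpoints are multiples of $1/D$, where $D$ is the least common denominator of the entries of $x$. Hence the construction takes polynomial time. ∎

We pair this lottery with the payment rule of Lavi and Swamy [16].

> **Algorithm 2: Sweep Lottery**
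>
> 1. Compute $x^*$ and the payments $p_i$ of VCG over $X^{\rm fr}$.
> 2. Build the lottery of Lemma 3 for $x^*$.
> 3. Set $q_i=p_i/v_i(x^*,\hat\theta_i)$, or $q_i=0$ if the denominator is zero. Agent $i$ pays $q_i\hat\theta_i(b)$ on receiving $b$, and pays nothing if unserved.

**Lemma 4.** *Fix $\alpha\ge1$ independently of the reports. Suppose step 2 uses any lottery over $X$ that grants each request $e$ with probability $x^*(e)/\alpha$. Then the mechanism is DSIC and ex-post IR, and its expected welfare under truthful reports is $\mathrm{OPT}^{\rm fr}/\alpha$.*

*Proof.* Lemma 1 gives $0\le q_i\le1$ and $q_iv_i(x^*,\hat\theta_i)=p_i$, including when the denominator is zero. By linearity, agent $i$ has expected value $v_i(x^*,\theta_i)/\alpha$ and expected payment $p_i/\alpha$. DSIC now follows from Lemma 1, and summing the values gives the welfare. A truthful agent's realized utility is either $0$ or $(1-q_i)\theta_i(b)\ge0$. ∎

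Step 1 solves $|N|+1$ explicit linear programs of polynomial size. Lemmas 3 and 4, with $\alpha=2$, therefore give the following.

**Theorem 2.** *For nonnegative valuations, monotone or not, and any number of outlets, Algorithm 2 is a polynomial-time randomized mechanism that is DSIC in expectation, ex-post IR, and a $2$-approximation.*

## 5 CONCLUSION

For monotone valuations, the multi-outlet guarantee of [2] follows from VCG over matchings to fixed blocks. This argument also removes the randomness and makes the factor logarithmic. If truthfulness in expectation suffices, one sweep over a fractional optimum gives factor $2$. We do not settle whether a deterministic truthful polynomial-time mechanism can achieve a constant factor.

## A SUPPLEMENTARY MATERIAL

### A.1 The original RAE mechanism

RAE is our Algorithm 2 with a different step 2: it decomposes $x^*/\alpha$ by the ellipsoid method with a greedy oracle. Take $\alpha=\lceil2\sqrt s\rceil$, so that all numbers are rational. By Lemma 4, the literal statement of [2, Theorem 2] follows once this subroutine is shown to succeed. The check below condenses the arguments of [2, 6, 16, 17], and we claim no novelty for it.

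**The greedy bound.** Let $w\ge0$ be weights on requests, and let $|e|$ be the number of slots in $e$. The greedy algorithm repeatedly grants a remaining request $e$ with the largest ratio $\rho=w(e)/\sqrt{|e|}$. It then deletes $e$ and all remaining requests that conflict with it. Every $e'$ deleted in this round has $w(e')\le\rho\sqrt{|e'|}$.

- The deleted requests of $e$'s agent have $x^*$-mass at most $1$. They contribute at most $\rho\sqrt s\le w(e)\sqrt s$ to $w\cdot x^*$.
- The others share a good with $e$, and so lie on its outlet. By (1), they satisfy $\sum x^*(e')\le|e|$ and $\sum x^*(e')|e'|\le s$. By Cauchy–Schwarz, they contribute at most $\rho\sqrt{|e|s}=w(e)\sqrt s$.

Summing over rounds, the greedy allocation has weight at least $w\cdot x^*/\alpha$.

For weights $w$ of arbitrary sign, run the greedy algorithm on the monotone weights $\bar w(i,b)=\max\{0,\max_{b'\subseteq b}w(i,b')\}$. Shrink each granted bundle to a sub-bundle attaining this maximum, or drop it if the maximum is $0$. This gives $y\in X$ with

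$$w\cdot y\ \ge\ \bar w\cdot x^*/\alpha\ \ge\ w\cdot x^*/\alpha. \tag{3}$$

**The decomposition.** We use the following form of the ellipsoid method [13, Chapters 3 and 6]. Suppose a polynomial-time oracle answers every rational point of $\mathbb R^d$ with a linear inequality that the point does not satisfy strictly. Suppose also that each such inequality has a nonzero normal and bit length at most $\varphi$. Then, in polynomial time and with $\mathrm{poly}(d,\varphi)$ calls, the method collects answers that have no common strict solution.

At a point $(w,z)$ with $z+w\cdot x^*/\alpha>1$, the oracle of RAE returns the inequality $z+w\cdot y\le1$, which the point violates by (3). At any other point it returns $z+w\cdot x^*/\alpha\ge1$. Let $Y$ be the polynomial-size set of allocations $y$ collected. Then no $(w,z)$ satisfies both $z+w\cdot x^*/\alpha>1$ and $z+w\cdot y<1$ for all $y\in Y$.

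Thus $Y$ is nonempty and no hyperplane strictly separates $x^*/\alpha$ from it, so $x^*/\alpha$ lies in the convex hull of $Y$. The final linear program of RAE, which has one variable per member of $Y$, therefore finds the required lottery. ∎
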